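# Provable Acceleration of a Randomized Splitting of Kinetic Langevin Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kinetic Langevin dynamics relaxes ballistically, yet its standard Strang splittings need order $\kappa$ steps from a cold start on smooth strongly convex potentials with condition number $\kappa$. Bou-Rabee, who proved this, conjectured that no consistent explicit discretization with fixed parameters and boundedly many gradient evaluations per step needs only $o(\kappa)$ steps. We disprove the conjecture with a scheme that attains the ballistic order $\sqrt\kappa$, up to logarithms. It alternates free flights and velocity kicks of exponentially distributed duration, performs each kick with a probability that depends on $\langle v,\nabla U(x)\rangle$, and adds a gradient step when the force is atypically large. It uses one gradient per step, no values of the potential and no Metropolis test. In dimension $d$ it mixes in total variation in $\widetilde O(\sqrt{\kappa d}+d)$ steps from every initial state, with logarithmic dependence on the initial distance. No bound on third derivatives is assumed. The bias is exponentially small in the inverse step size, so the same number of steps gives a high-accuracy sample from the Gibbs law. The proof rests on an exact cancellation between a kick and a flight, and on an entropy inequality that extends this cancellation to laws far from equilibrium.

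## 1. Introduction

### 1.1. Motivation

Let $U\in C^2(\mathbb R^d)$ satisfy $K\,\mathrm{Id}\preceq\nabla^2U\preceq L\,\mathrm{Id}$ with $K>0$, and put $\kappa=L/K$. The kinetic Langevin dynamics with friction $\gamma>0$,
$$
dX_t=V_t\,dt,\qquad dV_t=-\nabla U(X_t)\,dt-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t, \tag{1.1}
$$
preserves the Gibbs law $\mu(dx,dv)\propto e^{-U(x)-|v|^2/2}\,dx\,dv$. For $\gamma\asymp\sqrt K$ it relaxes in time $K^{-1/2}$, both in $L^2$ [6] and in relative entropy [13]. Standard explicit integrators are stable for steps up to order $L^{-1/2}$. One therefore hopes for a discretization that mixes in about $\sqrt\kappa$ steps, which would be the analogue of Nesterov acceleration sought in [16].

Bou-Rabee [3] showed that none of the six standard Strang splittings achieves this. Tunings that are fast on all Gaussian targets have attracting cycles on other strongly convex potentials, and dilating such a potential makes the cycle metastable. This leaves open whether the obstruction belongs to those schemes or to discretization itself.

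**Question 1.1.** Is there a consistent explicit discretization $Q$ of (1.1), with boundedly many evaluations of $U$ and $\nabla U$ per step and with step size and friction chosen from $(K,L,d)$ alone, whose invariant law $\pi$ satisfies
$$
\|\delta_zQ^n-\pi\|_{\rm TV}\le C\kappa^a\bigl(1+W_2(\delta_z,\pi)\bigr)^b e^{-cn/\tau(\kappa)} \tag{1.2}
$$
for all potentials in the class, all $z$ and all $n$, with $\tau(\kappa)=o(\kappa)$ in fixed dimension? Can $\tau(\kappa)$ be $\sqrt\kappa$ up to logarithms?

The conjecture in [3, Section 7] is that the first answer is no, already for $d=2$ and even for randomized schemes. Whether square-root acceleration survives discretization on the full class is again recorded as open in [4].

### 1.2. Contributions

We answer both parts of Question 1.1 affirmatively (Corollary 1.2). The scheme has one gradient evaluation per step. In dimension two it satisfies (1.2) with $a=1/2$, $b=1$ and $\tau(\kappa)=O(\sqrt\kappa\log\kappa\log\log\kappa)$. Its invariant law is also accurate to all orders in the step size (Theorem 1.1(ii)).

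The construction starts from an identity. A free flight whose duration is exponential with mean $h$ maps the signed measure $(1-h\langle v,\nabla U\rangle)\mu$ exactly to $\mu$. A kick whose duration is exponential with mean $2h$, performed with probability $\frac12+h\langle v,\nabla U\rangle$, formally maps $\mu$ to precisely this signed measure. The two splitting errors therefore cancel (Proposition 2.1). No Taylor expansion of $U$ is involved, and the momentum is never reversed.

A cold start visits states where this expression is not a probability, so it must be truncated. Our main estimate, Lemma 3.1, shows that the truncated kick still offsets the entropy produced by the flight, for arbitrary velocity laws and up to an exponentially small error, as long as $h|\nabla U|$ is small. Where $h|\nabla U|$ is not small, a gradient step removes more free energy than the kick creates. We combine these two estimates with the transport corrector of Lu [13].

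### 1.3. Setting and notation

Let $A$ be a sufficiently large universal constant, fixed in Section 5. For a step size $h>0$ and a friction $\gamma>0$, set
$$
\ell=A\log\Bigl(e+\frac1{\gamma h}\Bigr),\qquad \eta=\ell^2d\,h^2,\qquad \chi(w)=\max\Bigl\{-\frac18,\min\Bigl\{w,\frac18\Bigr\}\Bigr\}.
$$
One step from $(x,v)$ evaluates $g=\nabla U(x)$, draws independent exponential variables $E,E'$ of mean one, and performs two substeps.

1. **Kick.** With probability $p=\frac12+\chi(h\langle v,g\rangle)$, replace $(x,v)$ by
$$
\bigl(x-\eta g\,\mathbf 1\{\ell h^2|g|^2>1\},\ \ v-2hE\,g\bigr). \tag{1.3}
$$
Otherwise leave the state unchanged.

2. **Flight.** Run $dX_t=V_t\,dt$, $dV_t=-\gamma V_t\,dt+\sqrt{2\gamma}\,dW_t$ for time $hE'$.

The flight is an explicit Gaussian update. Let $F_t$ be its transition kernel, let $R=h^{-1}\int_0^\infty e^{-t/h}F_t\,dt$, and let $\mathsf B$ be the kernel of the kick. The chain has kernel $Q=\mathsf BR$, and its only parameters are $h$ and $\gamma$. We abbreviate
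$$
w=h\langle v,g\rangle,\qquad \sigma=h^2|g|^2,\qquad \Omega=\{x:\ell\sigma>1\}.
$$

The map $(x,v)\mapsto(\sqrt Kx,v)$ turns the chain with parameters $(h,\gamma)$ into the chain for $U(\cdot/\sqrt K)$ with parameters $(\sqrt Kh,\gamma/\sqrt K)$. We therefore take $K=1$ and work on the class
$$
\mathcal U_\kappa^d=\{U\in C^2(\mathbb R^d):\mathrm{Id}\preceq\nabla^2U\preceq\kappa\,\mathrm{Id}\}.
$$
Write $H(x,v)=U(x)-\min U+|v|^2/2$ and $\mu=\mu_X\otimes\varphi$, where $\varphi$ is the standard Gaussian law. We identify laws with their densities and write $\nu(f)=\int f\,d\nu$. Total variation distance takes values in $[0,1]$. The letters $c,C$ denote positive universal constants.

### 1.4. Main results

**Theorem 1.1 (Ballistic mixing with exponentially small bias).** *Let $\kappa\ge1$, $d\ge1$, $U\in\mathcal U_\kappa^d$ and $\gamma=1$. Suppose that*
$$
\ell^2d\,h^2\le\min\Bigl\{\frac1{2\kappa},\,h\Bigr\}. \tag{1.4}
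$$
*Then $Q$ has a unique invariant law $\pi$, and the following hold.*

*(i) For every $z\in\mathbb R^{2d}$ and $n\ge0$,*
$$
\|\delta_zQ^n-\pi\|_{\rm TV}\le C\Bigl(1+\sqrt{H(z)/d}\Bigr)\exp\Bigl(-\frac{c\,nh}{\log(\ell d)}\Bigr).
$$

*(ii) The invariant law satisfies*
$$
\|\pi-\mu\|_{\rm TV}\le C\exp\Bigl(-\frac{c}{h\sqrt{\kappa d}}\Bigr).
$$

For $\lambda\ge\log(e\kappa d)$ and a second large universal constant $A'$, put
$$
h_\lambda=\frac1{A'(\lambda\sqrt{\kappa d}+\lambda^2d)},\qquad \tau_\lambda=(\lambda\sqrt{\kappa d}+\lambda^2d)\log(e\lambda d).
$$

**Corollary 1.2 (Fixed-parameter acceleration).** *Let $U\in\mathcal U_\kappa^d$, $\gamma=1$ and $h=h_\lambda$.*

*(i) If $\lambda=\log(e\kappa d)$, then for all $z$ and $n$,*
$$
\|\delta_zQ^n-\pi\|_{\rm TV}\le C\sqrt\kappa\,\bigl(1+W_1(\delta_z,\pi)\bigr)e^{-cn/\tau_\lambda},
$$
*and $W_1(\delta_z,\pi)<\infty$. In particular, the conjecture of [3, Section 7] is false.*

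*(ii) If $\varepsilon\in(0,1)$ and $\lambda=\log(e\kappa d/\varepsilon)$, then $\|\delta_zQ^n-\mu\|_{\rm TV}\le\varepsilon$ whenever*
$$
n\ge C\tau_\lambda\log\frac{2+H(z)}{\varepsilon}.
$$

Both results are proved in Section 5. Part (ii) of the corollary is a bound of $\widetilde O(\sqrt{\kappa d}+d)$ gradient evaluations on every run. It needs neither a warm start nor knowledge of the minimizer.

### 1.5. Related work

On the full smooth strongly convex class, a randomized midpoint discretization of (1.1) reaches the exponent $\kappa^{5/6}$ from a warm start [2]. Simulation of the diffusion by rejection sampling costs $\widetilde O(\kappa^{2/3}d^{1/3})$ gradients [8]. Square-root bounds for Metropolis-adjusted splittings [4, 5, 19] assume a Lipschitz Hessian and contain a further term in its Lipschitz constant. Without that assumption, adjusted randomized Hamiltonian Monte Carlo with a fixed step can need $\kappa^{2/3}$ gradients, up to logarithms [5]. Sharma [20] studies a noisy Nesterov method, and proves accelerated energy decay in general and accelerated mixing on Gaussian targets.

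Event-driven samplers that do not discretize (1.1) already achieve $\sqrt\kappa$. The proximal bouncy particle sampler uses $\widetilde O(\sqrt\kappa\,d^{1/4})$ expected gradients from a warm start, and the cost quoted for that start is $\widetilde O(\kappa^{7/6}d^{1/6})$ [7]. From a Gaussian start, Lu and Luo obtain $\widetilde O(\sqrt\kappa\,d)$ for the bouncy particle sampler [14] and $\widetilde O(\sqrt\kappa\,d^{3/4}+\kappa d^{1/4})$ gradient equivalents for the zigzag sampler [15]. When $\kappa\gg d$, Corollary 1.2(ii) improves on each of these cold-start bounds and on [8]. When $\kappa\ll d$, several of them are better than ours.

The closest construction is that of Monmarché, Rousset and Zitt [18]; see also [11]. Their continuous-time processes make small velocity jumps along the gradient, preserve $\mu$ exactly and converge to Hamiltonian or Langevin dynamics. They are simulated by thinning against upper bounds on the jump rate. The idea that small random kicks can balance transport exactly is theirs. The exponential kick used here makes the balancing probability affine in $w$, and it remains explicitly solvable after truncation. This is what permits a clock of constant rate, and hence one gradient per step from every state. Splittings with exponential durations appear in [1]. Gradient steps at Poisson times are the mechanism of the continuized Nesterov method [9], which suggested our treatment of $\Omega$.

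The modified entropy in Section 3.2 is a variant of Lu's [13], and Lemma 3.2 is his computation with the force removed. Related adaptations appear in [4, 14, 17].

### 1.6. Organization of the paper

Section 2 proves the cancellation identity. Section 3 gives entropy estimates for the two substeps. Section 4 combines them for a continuous-time process in which the chain is embedded. Section 5 returns to discrete time and proves the main results, and Section 6 discusses their scope. Appendix A proves the estimate for the flight.

## 2. Exact cancellation between a kick and a flight

This section establishes consistency and the identity behind the scheme, and then bounds the one-step error at equilibrium. For fixed $g$ and $h$, let $\mathsf K$ be the kernel on velocities given by $\mathsf Kf(v)=\mathbb Ef(v-2hEg)$. Let
$$
\mathcal L_0=\langle v,\nabla_x\rangle-\gamma\langle v,\nabla_v\rangle+\gamma\Delta_v
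$$
be the generator of the flight.

**Proposition 2.1 (Cancellation and consistency).**

*(i) Let $m\in C^1(\mathbb R^d)$ be positive and integrable, and suppose that $h\langle g,\nabla m\rangle=-qm$ with $qm$ integrable. Then $\bigl((\frac12+q)m\bigr)\mathsf K=\frac12m$. In particular, $\bigl((\frac12+w)\varphi\bigr)\mathsf K=\frac12\varphi$.*

*(ii) As signed measures, $\bigl((1-w)\mu\bigr)R=\mu$.*

*(iii) For fixed $\gamma$ and $f\in C_c^\infty(\mathbb R^{2d})$, the function $(Qf-f)/h$ converges pointwise, as $h\to0$, to $\mathcal L_0f-\langle\nabla U,\nabla_vf\rangle$.*

*Proof.* (i) For $f\in C_c^\infty$, the function $u=\mathsf Kf$ is bounded, has bounded gradient and solves $u+2h\langle g,\nabla u\rangle=f$. Integration by parts gives $\int mf=\int(1+2q)m\,\mathsf Kf$.

(ii) For $f\in C_c^\infty$, the function $u=Rf$ is bounded, has bounded derivatives and solves $u-h\mathcal L_0u=f$. Integration by parts gives $h\mu(\mathcal L_0u)=\mu(wu)$. Hence $\mu(f)=\mu((1-w)Rf)$.

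(iii) Since $\ell h^2\to0$, a fixed position lies outside $\Omega$ for small $h$. Also $p\to\frac12$, so $(\mathsf Bf-f)/h\to-\langle g,\nabla_vf\rangle$. Finally,
$$
Qf-f=h\,\mathsf BR\mathcal L_0f+(\mathsf Bf-f),
$$
and $R\mathcal L_0f\to\mathcal L_0f$ uniformly. ∎

Without truncation and gradient steps, part (i) would give
$$
\varphi\mathsf B=(\tfrac12-w)\varphi+\tfrac12\varphi=(1-w)\varphi,
$$
and part (ii) would then give $\mu Q=\mu$.

From now on we assume the hypotheses of Theorem 1.1. The scheme commutes with translations, so we take $\min U=U(0)=0$. Until $A$ is fixed, the constants $c,C$ do not depend on $A$, provided that $A$ exceeds a universal threshold. Put $\bar h=h\sqrt{\kappa d}$. Condition (1.4) gives
$$
\ell\ge A,\qquad hd\le\ell^{-2},\qquad \bar h\le\ell^{-1}. \tag{2.1}
$$
Since $e^{-c\ell}=(e+1/h)^{-cA}$, each term $Ce^{-c\ell}$ below is at most $h^3$ once $A$ is large.

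We use the elementary bounds
$$
\tfrac12|x|^2\le U\le\langle x,g\rangle,\qquad |g|^2\le2\kappa U,\qquad \mu(e^{U/2})\le2^d. \tag{2.2}
$$
The last one follows from $U(x/2)\le U(x)/2$.

**Lemma 2.2 (One-step error).** $\|\mu Q-\mu\|_{\rm TV}\le Ce^{-c/\bar h}$.

*Proof.* By Proposition 2.1(ii), $\mu Q-\mu=(\mu\mathsf B-(1-w)\mu)R$. At a position outside $\Omega$, Proposition 2.1(i) gives
$$
\varphi\mathsf B-(1-w)\varphi=\bigl((\chi(w)-w)\varphi\bigr)(\mathsf K-\mathrm{Id}).
$$
Let $\mathcal B=\{x\in\Omega\}\cup\{|w|>1/8\}$. Since $\mu(w^2)=h^2\mu(\Delta U)\le\bar h^2\le1$,
$$
\|\mu Q-\mu\|_{\rm TV}\le C\mu\bigl((1+|w|)\mathbf 1_{\mathcal B}\bigr)\le C\mu(\mathcal B)^{1/2}.
$$
If $U(x)\le d/(2\bar h)$, then $\sigma\le\bar h\le1/\ell$. For such $x$ we have $x\notin\Omega$, and $w\sim\mathcal N(0,\sigma)$ conditionally on $x$. Therefore, by (2.2),
$$
\mu(\mathcal B)\le2^de^{-d/(4\bar h)}+2e^{-1/(128\bar h)}\le Ce^{-c/\bar h}.\qquad∎
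$$

## 3. Entropy estimates for the two substeps

This section treats the kick and the flight separately. Each estimate contains the mean of $\langle v,\nabla U\rangle$, with opposite signs, and Section 4 makes these terms cancel.

### 3.1. The kick

Call a probability density $r$ *regular* if it is bounded, has a finite second moment, and satisfies $\log r\ge-C_r(1+|\cdot|^2)$ for some $C_r<\infty$. In the next lemma, $g\in\mathbb R^d$ and $h>0$ are arbitrary and $Jf=p(\mathsf Kf-f)$.

**Lemma 3.1 (Entropy balance of the truncated kick).** *If $\sigma=h^2|g|^2\le2^{-15}$, then every regular density $r$ on $\mathbb R^d$ satisfies*
$$
r\Bigl(J\log\frac r\varphi+w\Bigr)\le-\frac14\,r(\chi(w))^2+Ce^{-c/\sigma}.
$$

*Proof.* The case $g=0$ is trivial, with $e^{-c/0}=0$. Write $\chi=\chi(w)$. The kernel $\mathsf K$ sends $w$ to $w-2\sigma E$, and $h\langle g,\nabla\rangle$ acts on functions of $w$ as $\sigma\partial_w$.

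*Step 1: a reference measure adapted to the truncation.* Put
$$
\Lambda(w)=\frac{(w-\chi)^2}{2\sigma},\qquad m=\varphi e^{\Lambda}.
$$
Then $\sigma\Lambda'=w-\chi$, so $h\langle g,\nabla m\rangle=-\chi m$. The function $m$ has exponential tails in the direction of $g$ and Gaussian tails in the other directions. Proposition 2.1(i) gives $(pm)\mathsf K=m/2$.

Let $f=r/m$, and let $\zeta$ be measurable with $|\zeta|\le1$. Apply $\log y\le y-1$ to $y=e^{\zeta(v')}f(v')/f(v)$, and integrate against $r(v)p(v)\mathsf K(v,dv')\,dv$. This gives
$$
\begin{aligned}
r(J\log f)&\le\int pm\,\mathsf K(e^\zeta f)-r(p+p\mathsf K\zeta)\\
&=r\Bigl(\tfrac12(e^\zeta-1-\zeta)-\chi-\chi\zeta-J\zeta\Bigr).
\end{aligned}
$$
Since $\log(r/\varphi)=\log f+\Lambda$ and $e^\zeta-1-\zeta\le\zeta^2$,
$$
r\Bigl(J\log\frac r\varphi+w\Bigr)\le r\bigl(\Gamma+\tfrac12\zeta^2-\chi\zeta-J\zeta\bigr),\qquad \Gamma:=J\Lambda+w-\chi. \tag{3.1}
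$$

*Step 2: the defect $\Gamma$.* Since $\Lambda'$ is $\sigma^{-1}$-Lipschitz, $\mathsf K\Lambda-\Lambda\le-2(w-\chi)+4\sigma$. Hence
$$
\Gamma\le-2\chi\cdot(w-\chi)+4p\sigma\le4\sigma\quad\text{for all }w. \tag{3.2}
$$
If $|w|\le1/16$, then $\Lambda(w)=0$ and $\chi=w$. The memoryless property of $E$ gives
$$
\Gamma=p\,\mathsf K\Lambda=4p\sigma\,e^{-(w+1/8)/(2\sigma)}\le e^{-1/(32\sigma)}. \tag{3.3}
$$

*Step 3: choice of $\zeta$.* With $a=1/258$, set
$$
\vartheta(w)=\min\bigl\{1,e^{a(|w|-1/16)/\sigma}\bigr\},\qquad \zeta_0=\frac{\operatorname{sgn}(w)\,\vartheta(w)}{128},\qquad \zeta=\frac{r(\chi)}2+\zeta_0 .
$$
Since $\zeta^2/2\le r(\chi)^2/4+\zeta_0^2$, the right side of (3.1) is at most
$$
-\tfrac14r(\chi)^2+r\bigl(\Gamma+\zeta_0^2-\chi\zeta_0-J\zeta_0\bigr).
$$
It remains to bound the last integrand pointwise by $Ce^{-c/\sigma}$.

The function $\log\vartheta$ is $(a/\sigma)$-Lipschitz, so
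$$
\mathbb E|\vartheta(w-2\sigma E)-\vartheta(w)|\le\vartheta(w)\,\mathbb E(e^{2aE}-1)=\frac{\vartheta(w)}{128}.
$$
If $|w|<1/32$, then $\vartheta$ and $\mathsf K\vartheta$ are at most $2e^{-a/(32\sigma)}$, and (3.3) gives the required bound.

If $|w|\ge1/32$, then $|\chi|\ge1/32$, and the jump changes the sign of $w$ with probability at most $e^{-1/(64\sigma)}$. Therefore
$$
\zeta_0^2-\chi\zeta_0-J\zeta_0\le\frac{\vartheta}{128}\Bigl(\frac1{128}-\frac1{32}+\frac1{128}\Bigr)+e^{-1/(64\sigma)}=-2^{-13}\vartheta+e^{-1/(64\sigma)}.
$$
For $|w|\le1/16$ we conclude by (3.3). For $|w|>1/16$ we have $\vartheta=1$, and $\Gamma\le4\sigma\le2^{-13}$ by (3.2). ∎

### 3.2. The flight

For a law $\nu$ on $\mathbb R^{2d}$ with position marginal $\nu_X$, write
$$
\mathcal H(\nu)=\mathrm{KL}(\nu\,\|\,\mu)=\mathcal H_X(\nu)+\mathcal H_V(\nu),
$$
where $\mathcal H_X(\nu)=\mathrm{KL}(\nu_X\|\mu_X)$ and $\mathcal H_V(\nu)=\mathrm{KL}(\nu\|\nu_X\otimes\varphi)$. The variational formula for relative entropy and (2.2) give
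$$
\nu(H)\le2\mathcal H(\nu)+3d,\qquad \nu(|v|^2)\le4\mathcal H_V(\nu)+2d. \tag{3.4}
$$

Suppose that $\mathcal H(\nu)<\infty$. Let $T$ be the Brenier map from $\nu_X$ to $\mu_X$, put $\xi(x)=x-T(x)$, and define
$$
\mathcal C(\nu)=\nu\bigl(\langle\xi,v\rangle+\tfrac12|\xi|^2\bigr),\qquad \mathcal E_\theta=\mathcal H+\theta\,\mathcal C .
$$
Talagrand's inequality [21, Chapter 9] gives $\nu(|\xi|^2)\le2\mathcal H_X$. The conditional mean velocity $u(x)$ satisfies $\nu(|u|^2)\le2\mathcal H_V$. Hence $-\mathcal H\le\mathcal C\le2\mathcal H$, and
$$
\tfrac12\mathcal H\le\mathcal E_{1/2}\le2\mathcal H. \tag{3.5}
$$
Put $\bar U=U-\mu(U)$.

**Lemma 3.2 (Entropy balance of the flight).** *Let $\mathcal H(\nu)<\infty$, $\nu_s=\nu F_s$ and $\theta\in\{0,\frac12\}$. Then, for every $t\ge0$,*
$$
\mathcal E_\theta(\nu_t)+\int_0^t\bigl[(2-3\theta)\mathcal H_V(\nu_s)+\theta\mathcal H(\nu_s)\bigr]ds\le\mathcal E_\theta(\nu)+\int_0^t\nu_s\bigl(\langle v,g\rangle+\theta\bar U\bigr)ds .
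$$

The proof is given in Appendix A.

### 3.3. Fluctuations of the potential

The mean force exerted by the kick is $-(1+2\chi)g$ rather than $-g$. The next lemma controls the effect of this difference on $\mathcal C$. Put
$$
\Psi(y)=\min\{2hy^2,\,|y|/8\}.
$$

**Lemma 3.3.** *If $hd\le1/150$, then every law $\nu$ satisfies $\nu(\Psi(\bar U))\le\frac14\mathcal H(\nu)+Chd$.*

*Proof.* For every log-concave density proportional to $e^{-U}$ on $\mathbb R^d$, Fradelizi, Madiman and Wang [10] prove that
$$
\log\mu(e^{s\bar U})\le d\,\bigl(-s-\log(1-s)\bigr),\qquad s<1 .
$$
The right side is at most $2ds^2$ for $|s|\le3/4$. Chernoff's bound with $|s|=\min\{y/(12d),3/4\}$ gives
$$
\mu(|\bar U|>y)\le2e^{-I(y)},\qquad I(y):=\min\Bigl\{\frac{y^2}{15d},\frac{5|y|}8\Bigr\}.
$$
Thus $\mu(I(\bar U)>t)\le2e^{-t}$ for $t\ge0$. We have $4\Psi\le\frac45I$ and $y^2\le Cd\,(I+I^2)$. Using $e^t-1\le te^t$, we obtain
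$$
\mu\bigl(e^{4\Psi(\bar U)}\bigr)-1\le8h\,\mu\bigl(\bar U^2e^{4I(\bar U)/5}\bigr)\le Chd .
$$
The variational formula for relative entropy completes the proof. ∎

## 4. The process in continuous time

Let $(Z_t)$ follow the flight and apply $\mathsf B$ at the events of an independent Poisson clock of rate $1/h$. Its semigroup $(P_t)$ has generator
$$
\mathcal L=\mathcal L_0+\mathcal J,\qquad \mathcal J=(\mathsf B-\mathrm{Id})/h.
$$
The chain $Q$ is this process observed just before the clock events. We show that $Z$ returns from large energies at a rate of order one (Proposition 4.3) and then approaches $\mu$ (Proposition 4.4).

### 4.1. Alternating the two generators

The corrector $\mathcal C$ is not suited to jumps in position. We therefore introduce, for the analysis only, a second jump generator $\mathcal J'$. Put
$$
h_x=\min\{h,\ \ell^{-1/2}|\nabla U(x)|^{-1}\}.
$$
Under $\mathcal J'$, the state jumps to $(x,v-2h_xEg)$ at rate $h_x^{-1}\bigl(\frac12+\chi(h_x\langle v,g\rangle)\bigr)$. The position does not move, $h_x^2|g|^2\le1/\ell$ everywhere, and $\mathcal J'=\mathcal J$ outside $\Omega$.

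To apply the estimates of Section 3 one at a time, we alternate flights and jumps on a fine mesh. Fix $t>0$ and a law $\nu$ with $\mathcal H(\nu)<\infty$. Let $\delta=t/k$ and $\nu_0=\nu$. For $0\le j<k$ and $0\le s<\delta$, define
$$
\alpha_{j\delta+s}=\nu_jF_s,\qquad \beta_{j\delta+s}=\nu_jF_\delta e^{s\mathcal J},\qquad \nu_{j+1}=\nu_jF_\delta e^{\delta\mathcal J}.
$$
Primes denote the same laws with $\mathcal J'$ in place of $\mathcal J$. In this section, $O(\cdot)$ and $o(\cdot)$ refer to $\delta\to0$ with everything else fixed, uniformly over $[0,t]$.

**Lemma 4.1.**

*(i) The second moments of all these laws are $O(1)$. For $f=U$ and $f=\langle v,g\rangle$, both $\alpha_s(f)-\beta_s(f)$ and $\alpha'_s(f)-\beta'_s(f)$ are $o(1)$.*

*(ii) The law $\beta_s$ is regular, and within each mesh interval*
$$
\frac d{ds}\mathcal H(\beta_s)=\beta_s\Bigl(\mathcal J\log\frac{\beta_s}\mu\Bigr).
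$$
*For almost every $x$, the same holds for the conditional law $\beta'_s(\cdot\,|\,x)$, with $\mathcal J'$ and $\varphi$ in place of $\mathcal J$ and $\mu$.*

*(iii) As $\delta\to0$, the laws $\alpha_s$ and $\beta_s$ converge weakly to $\nu P_s$, and $\nu_k$ converges weakly to $\nu P_t$.*

*Proof.* (i) For both generators, the jump rate times the mean jump length is $O(|z|)$, and the rate times the mean squared length is $O(|z|^2)$. For $\mathcal J'$ these two quantities are at most $2|g|$ and $8h|g|^2$. The flight is a linear equation. Gronwall's inequality therefore bounds the second moments, and the mean squared displacement during one mesh interval is $O(\delta)$. Both functions $f$ satisfy $|f(z)-f(z')|=O\bigl((|z|+|z'|)|z-z'|\bigr)$, and (i) follows.

(ii) The law $\nu_jF_\delta$ is a convolution with a nondegenerate Gaussian, so it is regular. Since $\eta\kappa\le1/2$, the map
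$$
\Theta_E(x,v)=\bigl(x-\eta\nabla U(x),\,v-2hE\nabla U(x)\bigr)
$$
is a diffeomorphism with Jacobian at least $2^{-d}$. Thus
$$
\|\rho\mathsf B\|_\infty\le(2+2^d)\|\rho\|_\infty \tag{4.1}
$$
for every density $\rho$. It follows that $\rho\mapsto\rho\mathcal J$ is bounded on $L^\infty$. It is also bounded on $L^1((1+|z|^2)dz)$, and $\rho e^{s\mathcal J}\ge e^{-s/h}\rho$. Regularity is therefore preserved, and we may differentiate under the integral. At fixed $x$ the rate of $\mathcal J'$ is bounded, so the same argument applies to it.

(iii) Use the same Brownian motion, clock times, exponential variables and uniform decision variables as for $Z$. The alternating process then performs each update at the end of the mesh interval containing its clock time. Almost surely there are finitely many clock times, and none equals $s$ or $t$.

The position of $Z$ before an update has a density. The set $\partial\Omega$ is Lebesgue null because $\nabla U$ is a diffeomorphism, and the decision variable almost surely differs from $p$. Each update is thus almost surely continuous at the state where $Z$ applies it. Induction over the clock times gives almost sure convergence. ∎

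### 4.2. Dissipation and return from large energies

Put $G=(\eta/h)|g|^2\mathbf 1_\Omega$.

**Proposition 4.2 (Dissipation).** *With the notation above,*
$$
\mathcal H(\nu_k)+\int_0^t\bigl[2\mathcal H_V(\alpha_s)+\tfrac18\beta_s(G)\bigr]ds\le\mathcal H(\nu)+ht+o(1). \tag{4.2}
$$
*Consequently,*
$$
\mathcal H(\nu P_t)+\int_0^t\bigl[2\mathcal H_V(\nu P_s)+\tfrac18\nu P_s(G)\bigr]ds\le\mathcal H(\nu)+ht. \tag{4.3}
$$

*Proof.* Write $\beta=\beta_s$. By Lemma 4.1(ii),
$$
h\Bigl[\frac d{ds}\mathcal H(\beta)+\beta(\langle v,g\rangle)\Bigr]=\beta\Bigl((\mathsf B-\mathrm{Id})\log\frac\beta\mu+w\Bigr).
$$
Outside $\Omega$ the position is unchanged and $\sigma\le1/\ell$. Lemma 3.1, applied conditionally on $x$, bounds this part of the integral by $Ce^{-c\ell}$.

On $\Omega$, the integrand equals
$$
w+p\,\mathbb E\Bigl[H(\Theta_Ez)-H(z)+\log\frac{\beta(\Theta_Ez)}{\beta(z)}\Bigr].
$$
Since $\eta\kappa\le1/2$,
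$$
\mathbb E H(\Theta_Ez)-H(z)\le-\tfrac34\eta|g|^2-2w+4\sigma. \tag{4.4}
$$
For the logarithm, use $\log y\le d+\ell/8+e^{-d-\ell/8}y$. By the Jacobian bound, $\int\beta(\Theta_Ez)\,dz\le2^d$, so the last term contributes at most $e^{-\ell/8}$.

Next, $w-2pw=-2\chi(w)w\le0$. On $\Omega$ we have $\eta|g|^2=\ell^2d\sigma>\ell d$, and hence
$$
4\sigma+d+\ell/8\le\tfrac14\eta|g|^2 .
$$
Since $p\ge3/8$, the part of the integral over $\Omega$ is at most $-\frac18h\beta(G)+e^{-\ell/8}$. For large $A$ we obtain
$$
\frac d{ds}\mathcal H(\beta_s)\le-\beta_s(\langle v,g\rangle)-\tfrac18\beta_s(G)+h .
$$
Add this to Lemma 3.2 with $\theta=0$, and sum over the mesh. The terms $\langle v,g\rangle$ cancel up to $o(1)$ by Lemma 4.1(i), which proves (4.2).

The functionals $\mathcal H$, $\mathcal H_V$ and $\rho\mapsto\rho(G)$ are nonnegative and weakly lower semicontinuous, the last because $\Omega$ is open. Lemma 4.1(iii) and Fatou's lemma give (4.3). ∎

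Put
$$
M=d\log(e+1/h)=\ell d/A.
$$

**Proposition 4.3 (Return from large energies).** *For every $z$ and every $t\ge0$,*
$$
\mathsf BH\le7H,\qquad \mathcal H(\delta_zP_h)\le C(H(z)+M),\qquad P_tH(z)\le C(e^{-ct}H(z)+M).
$$

*Proof.* *Step 1: short times.* By (2.1) and (2.2), $|w|\le H$ and $\sigma\le H$. As in (4.4), $\mathsf BH-H\le p(4\sigma-2w)\le6H$. Also $\mathcal L_0H=w/h-|v|^2+d$. Thus $\mathcal LH\le7H/h+d$, and $P_tH\le C(H+d)$ for $t\le h$.

Condition on the clock times in $[0,h]$. Let $N$ be their number, and let $t_1$ be the first of them, with $t_1=h$ if $N=0$. Just before $t_1$ the state is Gaussian. Its density is at most $(C/t_1^2)^d$, because each coordinate pair $(x_i,v_i)$ has covariance determinant at least $ct_1^4$. A flight of length $s$ multiplies the supremum of a density by at most $e^{ds}$. By (4.1), a kick multiplies it by at most $4^d$. Convexity of $\rho\mapsto\int\rho\log\rho$ then gives, for $\rho=\delta_zP_h$,
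$$
\int\rho\log\rho\le d\,\mathbb E\bigl[\log(C/t_1^2)+N\log4+1\bigr]\le CM .
$$
Since $\int e^{-H}\le(2\pi)^d$, this proves the second assertion. By convexity of $\mathcal H$, every law $\nu$ satisfies
$$
\mathcal H(\nu P_h)\le C(\nu(H)+M). \tag{4.5}
$$

*Step 2: a virial estimate.* Let $\Phi=\langle x,v\rangle+|x|^2/2$. Then $|\Phi|\le2H$ and $\mathcal L_0\Phi=|v|^2$, while
$$
\mathcal J\Phi=-2p\langle x,g\rangle+\frac{p\eta}h\mathbf 1_\Omega\Bigl(-\langle v+x,g\rangle+\bigl(2h+\tfrac\eta2\bigr)|g|^2\Bigr).
$$
Using (2.2), $p\ge3/8$ and $\eta\le h\le1$, we find $\mathcal J\Phi\le-\frac34U+\frac12|v|^2+3G$. Hence
$$
\mathcal L\Phi\le-\tfrac34H+2|v|^2+3G .
$$
Dynkin's formula, (3.4) and (4.3) give
$$
\int_0^t\nu P_s(H)\,ds\le C\bigl(\mathcal H(\nu)+d(1+t)\bigr). \tag{4.6}
$$

*Step 3: iteration.* For $0\le s\le t$, (4.3) and (4.5) give
$$
\mathcal H(\nu P_{t+h})\le\mathcal H(\nu P_{s+h})+t\le C(\nu P_s(H)+M)+t .
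$$
Average over $s\in[0,t]$ and apply (4.6). For a sufficiently large universal $t_0$,
$$
\mathcal H(\nu P_{t_0+h})\le\tfrac12\mathcal H(\nu)+CM .
$$
Iterate this from $\delta_zP_h$, and use (4.3) at intermediate times. We obtain $\mathcal H(\delta_zP_t)\le C(e^{-ct}H(z)+M)$ for $t\ge h$. The last assertion now follows from (3.4) and Step 1. ∎

### 4.3. Approach to the Gibbs law

**Proposition 4.4.** *If $\mathcal H(\nu)<\infty$ and $t>0$, then*
$$
\|\nu P_t-\mu\|_{\rm TV}\le\sqrt{2\mathcal H(\nu)}\,e^{-t/32}+C\sqrt{hd}+\frac{16(\mathcal H(\nu)+ht)}{\ell d}.
$$

*Proof.* We prove entropy decay for the primed process and then compare the two processes. Write $\mathcal E=\mathcal E_{1/2}$.

*Step 1: a jump interval.* During such an interval the position marginal and the map $T$ are constant. Write $\beta=\beta'_s$, and let $\bar\chi(x)$ be the conditional mean of $\chi(h_x\langle v,g\rangle)$ given $x$.

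Apply Lemma 3.1 at each $x$, with step size $h_x$. By (1.4) and (2.2), $h^{-1}\le h_x^{-1}\le(1+U)/h$. We obtain, in time-integrated form,
$$
\frac d{ds}\mathcal H(\beta)\le-\beta(\langle v,g\rangle)-\frac{\beta(\bar\chi^2)}{4h}+h^2\beta(1+U). \tag{4.7}
$$
By (3.4), the last term is at most $\frac18\mathcal H(\beta)+Chd$.

The conditional mean velocity has time derivative $-(1+2\bar\chi)g$. Convexity gives $\langle\xi,g\rangle\ge\bar U-\bar U\circ T$. Since $1+2\bar\chi>0$ and $\beta(\bar U\circ T)=0$,
$$
\frac12\frac d{ds}\mathcal C(\beta)\le-\frac12\beta(\bar U)+\beta\bigl(|\bar\chi|\,(|\bar U|+|\bar U\circ T|)\bigr). \tag{4.8}
$$
Because $|\bar\chi|\le1/8$, we have
$$
|\bar\chi||y|-\frac{\bar\chi^2}{8h}\le\Psi(y)\qquad\text{for all }y.
$$
Apply this with $y=\bar U$ and with $y=\bar U\circ T$, and use Lemma 3.3 for $\beta$ and for $\mu$. Adding (4.7) and (4.8) gives
$$
\frac d{ds}\mathcal E(\beta'_s)\le-\beta'_s\bigl(\langle v,g\rangle+\tfrac12\bar U\bigr)+\tfrac38\mathcal H(\beta'_s)+Chd. \tag{4.9}
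$$

*Step 2: a full mesh interval.* By Lemma 3.2 with $\theta=0$ and by (4.7), $\mathcal H$ increases at rate at most $O(1)$ during both substeps. Thus, for $j\delta\le s<(j+1)\delta$, both $\mathcal H(\beta'_s)$ and $\mathcal H(\nu'_{j+1})$ are at most $\mathcal H(\alpha'_s)+O(\delta)$.

Add (4.9) to Lemma 3.2 with $\theta=1/2$. The terms $\langle v,g\rangle+\frac12\bar U$ cancel up to $o(1)$ by Lemma 4.1(i). Using (3.5),
$$
\begin{aligned}
\mathcal E(\nu'_{j+1})-\mathcal E(\nu'_j)&\le-\frac18\int_{j\delta}^{(j+1)\delta}\mathcal H(\alpha'_s)\,ds+Chd\,\delta+o(\delta)\\
&\le-\frac\delta{16}\mathcal E(\nu'_{j+1})+Chd\,\delta+o(\delta).
\end{aligned}
$$
Iteration and (3.5) give
$$
\mathcal H(\nu'_k)\le4e^{-t/16}\mathcal H(\nu)+Chd+o(1). \tag{4.10}
$$

*Step 3: comparison.* Couple the two alternating processes so that they agree until one of them jumps from a position in $\Omega$. On $\Omega$, the combined jump rate is at most
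$$
\frac2{h_x}=2\sqrt\ell\,|g|\le2\ell h|g|^2=\frac{2G}{\ell d}.
$$
Therefore, by (4.2),
$$
\|\nu_k-\nu'_k\|_{\rm TV}\le\frac2{\ell d}\int_0^t\beta_s(G)\,ds\le\frac{16(\mathcal H(\nu)+ht)}{\ell d}+o(1).
$$
Combine this with (4.10) and Pinsker's inequality. Total variation distance is weakly lower semicontinuous, so Lemma 4.1(iii) completes the proof. ∎

## 5. Proofs of the main results

It remains to pass from a fixed physical time to a fixed number of steps. The kick is skipped with probability bounded away from zero, and the skipped steps supply the independent randomness that makes this possible.

### 5.1. From the process to the chain

Put $W=\sqrt{H/M}$.

**Lemma 5.1 (Drift and overlap).** *There are universal constants $b_0,C_1\ge1$ and $c_0\in(0,1)$ such that the following holds when $A$ is sufficiently large. With $n_0=\lceil C_1\log(\ell d)/h\rceil$,*
$$
Q^{n_0}W\le\tfrac12W+b_0,
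$$
*and*
$$
\|\delta_zQ^{n_0}-\delta_{z'}Q^{n_0}\|_{\rm TV}\le1-c_0\qquad\text{whenever }W(z)+W(z')\le8b_0.
$$

*Proof.* Start $Z$ from $\delta_z\mathsf B$. Its state just before the $n$th clock event has law $\delta_zQ^n$.

Since $p\le3/4$, we can write $\mathsf B=\frac14\mathrm{Id}+\frac34\widetilde{\mathsf B}$ for a Markov kernel $\widetilde{\mathsf B}$. Label the clock events independently as idle, with probability $1/4$, or active. Let $N_t$ count the active events up to time $t$. The idle events form a Poisson process of rate $1/(4h)$ that is independent of $(Z_t,N_t)_{t\ge0}$.

The label of the $n$th event is independent of the state just before it, so we may condition that event to be idle. Let $\mathsf p_y(j)=e^{-y}y^j/j!$, with $\mathsf p_y(j)=0$ for $j<0$. Integrating over the time of the event gives, for $f\ge0$ and $n\ge1$,
$$
Q^nf(z)=\frac1h\int_0^\infty\mathbb E\bigl[f(Z_t)\,\omega_t\bigr]dt,\qquad \omega_t=\mathsf p_{t/(4h)}(n-1-N_t). \tag{5.1}
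$$

*Drift.* We have $\omega_t\le C\sqrt{h/t}$ and $\mathbb E\omega_t=\mathsf p_{t/h}(n-1)$. The Cauchy-Schwarz inequality and Proposition 4.3 give, with $y=t/h$,
$$
Q^nW(z)\le C\int_0^\infty\bigl(e^{-chy}W(z)+1\bigr)\,y^{-1/4}\,\mathsf p_y(n-1)^{1/2}\,dy .
$$
For $s\ge0$, Stirling's formula for the Gamma function gives
$$
\int_0^\infty e^{-sy}y^{-1/4}\mathsf p_y(n-1)^{1/2}dy=\frac{\Gamma(n/2+1/4)}{\Gamma(n)^{1/2}}\Bigl(\frac12+s\Bigr)^{-n/2-1/4}\le C(1+2s)^{-n/2}.
$$
Hence $Q^nW\le b_0(e^{-cnh}W+1)$ for a universal $b_0\ge1$. The drift bound follows for large $C_1$.

*Overlap.* Let $W(z)\le8b_0$ and $n=n_0$, and let $t$ range over $[nh,(n+\sqrt n)h]$. By (4.5) and $\mathsf BH\le7H$, the law of $Z_h$ has relative entropy at most $CM=C\ell d/A$. Proposition 4.4 and (2.1) give
$$
\|\operatorname{Law}(Z_t)-\mu\|_{\rm TV}\le C(\ell d)^{1/2-C_1/32}+\frac CA+CC_1h .
$$
Recall that $h\le A^{-2}$. Choose first $C_1$ and then $A$ so that the right side is at most $1/20$.

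By Chebyshev's inequality, the event $|N_t-3t/(4h)|\le6\sqrt n$ has probability at least $19/20$. On this event,
$$
|n-1-N_t-t/(4h)|\le8\sqrt n.
$$
Since $n\ge A^2$ is large, Stirling's formula gives $\omega_t\ge c/\sqrt n$ there. By (5.1), every Borel set $S$ satisfies
$$
Q^n(z,S)\ge c\bigl(\mu(S)-\tfrac1{10}\bigr).
$$
Adding the same bound for $z'$ and $S^c$ gives $Q^n(z,S)+Q^n(z',S^c)\ge\frac45c$. This is the overlap bound. ∎

### 5.2. Proofs of Theorem 1.1 and Corollary 1.2

*Proof of Theorem 1.1.* (i) We use the argument of Hairer and Mattingly [12]. Put $\epsilon=c_0/(4b_0)$, and consider the metric
$$
\mathsf d(z,z')=\mathbf 1_{\{z\ne z'\}}(1+\epsilon S),\qquad S=W(z)+W(z').
$$
Couple $\delta_zQ^{n_0}$ and $\delta_{z'}Q^{n_0}$ maximally, and apply Lemma 5.1. If $S\le8b_0$, the expected new distance is at most $1-c_0/2+\epsilon S/2$. If $S>8b_0$, it is at most $1+\frac34\epsilon S$. In both cases it is at most $(1-c_0/6)\,\mathsf d(z,z')$.

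Thus $Q^{n_0}$ contracts the associated transport distance. This distance is a weighted total variation norm, and it is complete on laws with finite $W$-moment. The fixed point $\pi$ satisfies $\pi(W)\le2b_0$ and
$$
\|\delta_zQ^{jn_0}-\pi\|_{\rm TV}\le C(1+W(z))(1-c_0/6)^j .
$$
Since this holds for every $z$, the law $\pi$ is the only invariant law of $Q^{n_0}$. The law $\pi Q$ is also invariant for $Q^{n_0}$, so $\pi Q=\pi$. Finally, total variation distance to $\pi$ is nonincreasing along the chain, and $W\le\sqrt{H/d}$. This proves (i).

(ii) By (i), $\mu(H)\le3d$ and Lemma 2.2,
$$
\|\pi-\mu\|_{\rm TV}\le\|\pi-\mu Q^n\|_{\rm TV}+n\|\mu Q-\mu\|_{\rm TV}\le Ce^{-cnh/\log(\ell d)}+Cne^{-c/\bar h}.
$$
Take $n=\lceil\log(\ell d)/(h\bar h)\rceil$. By (2.1),
$$
n\le2h^{-3}\le2e^{3\ell/A}\le2e^{3/(A\bar h)}.
$$
For large $A$ this factor is absorbed by the exponential. We now fix $A$ to satisfy the finitely many requirements made above. ∎

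*Proof of Corollary 1.2.* For $h=h_\lambda$ and $A'\ge e$, we have $\ell\le CA\lambda\log A'$. Hence
$$
\ell^2d\kappa h^2\le\Bigl(\frac{CA\log A'}{A'}\Bigr)^2,\qquad \ell^2dh\le\frac{(CA\log A')^2}{A'} .
$$
Condition (1.4) therefore holds for a sufficiently large universal $A'$. Once $A'$ is fixed, $\log(\ell d)/h\le C\tau_\lambda$.

(i) Since $|z|^2/2\le H(z)\le\kappa|z|^2/2$ and $\pi(W)\le2b_0$, the first moment of $\pi$ is at most $C\sqrt M$. Thus
$$
W(z)\le\sqrt{\kappa/M}\,|z|\le C\sqrt\kappa\,\bigl(1+W_1(\delta_z,\pi)\bigr).
$$
Insert this into the bound with prefactor $1+W(z)$ obtained in the proof of Theorem 1.1(i).

The scheme is explicit, is consistent by Proposition 2.1(iii), and uses one gradient per step. Its tuning depends only on $(\kappa,d)$. For $d=2$ we have
$$
\tau_\lambda=O(\sqrt\kappa\log\kappa\log\log\kappa)=o(\kappa).
$$
Since $W_1\le W_2$, this gives (1.2) and contradicts the conjecture.

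(ii) We have $1/\bar h\ge A'\lambda$. For large $A'$, Theorem 1.1(ii) gives $\|\pi-\mu\|_{\rm TV}\le\varepsilon/2$. Theorem 1.1(i) bounds the remaining distance by $\varepsilon/2$ for the stated $n$. ∎

## 6. Consequences, scope and open problems

The order-$\kappa$ barrier of [3] is a property of particular integrators. Fixed parameters, point-mass starts, a single gradient per step and the absence of third-derivative bounds are together compatible with ballistic mixing and with accuracy to all orders for the invariant law.

The conjecture in [3] is stated informally, and that paper observes that consistency alone says nothing about a kernel at its tuned step size. Our counterexample does not exploit this. The same update is used for every $h$, and the tuned step is in the small-step regime, since $h\sqrt L\to0$ as $\kappa\to\infty$. Under $\mu$, truncation and gradient steps have exponentially small probability.

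The dilation argument of [3] does not apply here because the durations $E,E'$ remain random after dilation, and states at the dilated scale lie in $\Omega$. There the gradient step lowers the energy by at least $\frac34\eta|g|^2$, which exceeds the heating term $4h^2|g|^2$ in (4.4).

Several questions remain open.

- The additive term $d$ comes from the restriction on $hd$ in (1.4). It reflects the extra friction $2h\,gg^\top$ that the kick probability produces along the gradient. We do not know whether a modified kick can remove this term, or can bring the dimension factor down to the $d^{1/4}$ of [7] at one gradient per step.
- The constants $A$ and $A'$ are large and have not been optimized. We make no claim about practical efficiency.
- Our argument uses random durations and a state-dependent kick probability. It says nothing about schemes with deterministic coefficients and additive Gaussian noise.

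## Appendix A. Proof of Lemma 3.2

The argument follows Lu [13]. Write $\mathcal C=N+D$, where $N(\nu)=\nu(\langle\xi,v\rangle)$ and $D(\nu)=\frac12W_2^2(\nu_X,\mu_X)$. Let $\mathcal S(\rho)=-\int\rho\log\rho$.

We use the following facts from [21, Chapters 2 and 4]. If $\nu_X$ has a density $\varrho$, the optimal plan from $\nu_X$ to $\mu_X$ is unique, and it is induced by the gradient $T$ of a convex function. The distributional derivative of $T$ is a positive semidefinite matrix-valued measure. Its absolutely continuous part $\nabla T$ satisfies $\varrho=\mu_X(T)\det\nabla T$ almost everywhere with respect to $\varrho$.

*Step 1: continuity.* The functionals $N$ and $D$ are $W_2$-continuous on laws whose position marginal has a density. Indeed, suppose that $\nu^n\to\nu$ in $W_2$, and let $(X^n,V^n)\sim\nu^n$. The triples $(X^n,V^n,T^n(X^n))$ have uniformly integrable second moments. In any weak limit $(X,V,Y)$, the pair $(X,Y)$ is an optimal coupling, so $Y=T(X)$.

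*Step 2: reduction to smooth laws.* Let $\nu^n$ be $\nu$ conditioned on the ball of radius $n$ and then convolved with $\mathcal N(0,n^{-1}\mathrm{Id})$. Then $\nu^nF_s\to\nu F_s$ in $W_2$, uniformly on $[0,t]$. Convolution increases $\mathcal S$, so $\limsup\mathcal H(\nu^n)\le\mathcal H(\nu)$. By Step 1, lower semicontinuity of $\mathcal H$ and $\mathcal H_V$, and Fatou's lemma, it suffices to prove the lemma for $\nu^n$.

For such an initial law, $\nu_s$ is the law of a linear image of a bounded random vector plus an independent nondegenerate Gaussian. Both depend smoothly on $s\in[0,t]$. Let $\varrho_s$ be the position density, and let $u_s(x)$ and $\Sigma_s(x)$ be the conditional mean and covariance of the velocity.

Given the position, the law of the bounded vector is an exponential tilt of a compactly supported law. Differentiating this tilt shows that $\nabla u_s$, $\Sigma_s$, $\Sigma_s^{-1}$ and $\nabla\Sigma_s$ are bounded. It also shows that $u_s$, $\partial_su_s$ and $\nabla\log\varrho_s$ grow at most linearly. These bounds are uniform in $s$.

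*Step 3: the entropy.* The flight preserves $dx\otimes\varphi$. Integration by parts and the Gaussian logarithmic Sobolev inequality give
$$
\frac d{ds}\mathcal H(\nu_s)=\nu_s(\langle v,g\rangle)-\nu_s\Bigl(\Bigl|\nabla_v\log\frac{\nu_s}\varphi\Bigr|^2\Bigr)\le\nu_s(\langle v,g\rangle)-2\mathcal H_V(\nu_s). \tag{A.1}
$$

*Step 4: the corrector.* The first two moment equations of the flight are
$$
\partial_s\varrho+\operatorname{div}(\varrho u)=0,\qquad \partial_su+(u\cdot\nabla)u=-u-\varrho^{-1}\operatorname{div}(\varrho\Sigma)=:\mathbf a .
$$
Let $\psi_{s,r}$ be the flow of $u$ from time $s$ to time $r$. It transports $\varrho_s$ to $\varrho_r$. By the bounds in Step 2, the curve $r\mapsto\psi_{0,r}$ is $C^2$ in $L^2(\varrho_0)$.

The pair $(\psi_{s,r},T_s)$ couples $\varrho_r$ with $\mu_X$. Write $N(s)=N(\nu_s)$ and $D(s)=D(\nu_s)$. Taylor expansion gives, uniformly as $|r-s|\to0$,
$$
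D(r)\le D(s)+(r-s)N(s)+\tfrac12(r-s)^2\Bigl(\varrho_s\bigl(|u|^2+\langle\xi,\mathbf a\rangle\bigr)+o(1)\Bigr). \tag{A.2}
$$
Integrate by parts and discard the positive semidefinite singular part of the derivative of $T$:
$$
-\int\langle\xi,\operatorname{div}(\varrho\Sigma)\rangle\le\varrho\bigl(\operatorname{tr}\Sigma-\operatorname{tr}(\Sigma\nabla T)\bigr).
$$
A smooth cutoff justifies this, because $\xi\in L^2(\varrho)$, $\Sigma$ is bounded and $|\operatorname{div}(\varrho\Sigma)|/\varrho$ grows at most linearly.

Apply $y\ge1+\log y$ to the eigenvalues of $\Sigma^{1/2}\nabla T\,\Sigma^{1/2}$. This gives
$$
\operatorname{tr}(\Sigma\nabla T)\ge d+\log\det\Sigma+\log\det\nabla T .
$$
The change of variables formula gives
$$
-\varrho(\log\det\nabla T)=\mathcal S(\varrho)-\mathcal S(\mu_X)=\varrho(\bar U)-\mathcal H_X .
$$
Gaussian laws maximize entropy at given covariance, so
$$
\varrho\bigl(|u|^2+\operatorname{tr}\Sigma-d-\log\det\Sigma\bigr)\le2\mathcal H_V .
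$$
Combining these estimates,
$$
\varrho_s\bigl(|u|^2+\langle\xi,\mathbf a\rangle\bigr)\le q(s)-N(s),\qquad q(s):=3\mathcal H_V(\nu_s)-\mathcal H(\nu_s)+\nu_s(\bar U).
$$

The functions $q$ and $N$ are continuous. Add (A.2) to the same inequality with $r$ and $s$ exchanged. For $r>s$ this gives
$$
N(r)-N(s)\le(r-s)\bigl(q(s)-N(s)+o(1)\bigr).
$$
Inequality (A.2) itself gives $D(r)-D(s)\le(r-s)(N(s)+o(1))$. Summing both bounds over a fine partition of $[0,t]$, we obtain
$$
\mathcal C(\nu_t)-\mathcal C(\nu)\le\int_0^tq(s)\,ds .
$$
Multiply this by $\theta$ and add the integral of (A.1). ∎
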